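# Sharp Limits on the Smoothness of the Robust Risk in Adversarial Diffusion Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of adversarial diffusion learning rests on an affine Lipschitz bound for the gradient of the robust risk. We determine how far this bound can be improved when the loss is smooth, its input gradient stays away from zero, and the features have a density with integrable gradient. For $\ell_2$ attacks, the additive term can be removed without any concavity. However, once the attack radius passes a threshold, the worst-case Lipschitz constant grows at least linearly with the dimension, whatever the density. In this regime our upper and lower bounds match up to universal constants. We also find the optimal Hölder exponent for $\ell_p$ attacks with $2<p<\infty$. Finally, for fully connected networks with well-spread features, we locate the step size at which adding agents can stop driving the error to zero.

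## 1. Introduction

Adversarial training protects a model against small input perturbations by fitting it to worst-case versions of its samples. Cao, Rizk, Vlaski and Sayed [1] brought this method to networks by means of diffusion learning. For strongly convex losses and step size $\mu$, they obtained a mean-square error of $O(\mu)$. Since maximizing over perturbations can destroy smoothness, their analysis relies on an *affine* Lipschitz property [1, Lemma 1]. For an $L$-smooth loss and attack radius $\epsilon$, its unsquared form is

$$\|\nabla J(w)-\nabla J(w')\|\le L\|w-w'\|+2L\epsilon. \tag{1}$$

The risk $J$ in [1] is an expectation over streaming data, so one may hope that averaging removes the term $2L\epsilon$. We determine the extent to which it does.

Bounds of the form (1) also underlie [2, 3, 4], and [3] notes that (1) is attained in the worst case for finite data sets. Lipschitz gradients are known when the inner maximization is strongly concave [5, 6]. The work [7] obtains them for linear classifiers away from the origin, and locally along a nondegenerate maximizer. It points out that switching between maximizers is not covered. The work [8] injects noise so that training avoids nondifferentiable points with high probability. Here the inner problem may be nonconcave, and the attack may jump among any number of local maximizers.

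Suppose that the features lie in $\mathbb R^M$, that their density has total variation at most $V$, and that the input gradient of the loss has norm at least $g$. For $\ell_2$ attacks with $L\epsilon/g$ above a universal constant, we show that the largest possible change of $\nabla J$ over a distance $t$ has exact order

$$Lt+L\epsilon\min\Big\{1,\ \frac{L(M+\epsilon V)\,t}{g}\Big\}. \tag{2}$$

Thus $\nabla J$ is Lipschitz. Yet for *every* such feature distribution with finite mean, some strongly convex loss makes (1) tight, up to a constant, already at distance $g/(LM)$. We also treat $\ell_p$ attacks, and show that the factor $M$ limits the step sizes at which diffusion is guaranteed its full gain from cooperation.

Several earlier ideas enter the proofs. Random linear perturbations are known to stabilize nonconvex optimizers in expectation [9], whereas here the randomness translates the constraint set. Our integration by parts resembles the one used in [10] to measure near-singular sets of convex functions. We also borrow the injectivity of displacement interpolation [11] and Matérn's thinning of a Poisson process [12].

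## 2. Problem Setting

There are $K$ agents, which share a loss $Q$ and observe independent copies of a pair $(\boldsymbol x,\boldsymbol y)\in\mathbb R^M\times\mathbb R$, with $M\ge2$. Fix $2\le p<\infty$ and let $q$ be the conjugate exponent. We write $\|\cdot\|$ for the Euclidean norm and $B(x,R)$ for a closed $\ell_p$ ball. The agents seek the minimizer $w^\star\in\mathbb R^M$ of

$$J(w)=\mathbb E\max_{\|\delta\|_p\le\epsilon}Q(w;\boldsymbol x+\delta,\boldsymbol y). \tag{3}$$

The strategy of [1] is

$$\boldsymbol w_{k,n}=\sum_\ell a_{\ell k}\Big[\boldsymbol w_{\ell,n-1}-\mu\nabla_wQ(\boldsymbol w_{\ell,n-1};\boldsymbol x_{\ell,n}+\boldsymbol\delta^\star_{\ell,n},\boldsymbol y_{\ell,n})\Big], \tag{4}$$

where the $a_{\ell k}$ are combination weights and $\boldsymbol\delta^\star_{\ell,n}$ is an exact inner maximizer for the current iterate and sample of agent $\ell$.

## 3. Smoothness and Convergence Analysis

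We use three assumptions. For $p=2$, the inequalities in the first are those of [1, Assumption 3]. The other two are additional, and Section 4 shows that neither can be dropped. The results of this section are proved in the appendices.

**Assumption 1 (Smooth loss).** The loss is differentiable in $(w,x)$, and

$$\begin{aligned}\|\nabla_wQ(w;x,y)-\nabla_wQ(w';x',y')\|&\le L(\|w-w'\|+\|x-x'\|_p+|y-y'|),\\ \|\nabla_xQ(w;x,y)-\nabla_xQ(w';x',y)\|_q&\le L(\|w-w'\|+\|x-x'\|_p).\end{aligned}$$

The loss and both gradients are integrable at $(0;\boldsymbol x,\boldsymbol y)$. $\square$

**Assumption 2 (Regular features).** Given $\boldsymbol y=y$, the feature vector has a $C^1$ density $\rho_y$ with $\int\|\nabla\rho_y\|_q\,dx\le V$. $\square$

**Assumption 3 (Nonvanishing input gradient).** There is an open convex set $\mathcal W$ such that $\|\nabla_xQ(w;x,y)\|_q\ge g>0$ whenever $w\in\mathcal W$ and $x$ is within $\ell_p$ distance $3\epsilon$ of the support of $\rho_y$. $\square$

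We write

$$D\triangleq M+\epsilon V.$$

For $p=2$, any mixture of Gaussians with covariance $\sigma_x^2I$ admits $V=\sqrt M/\sigma_x$. Then $D\le2M$ as soon as $\sigma_x\sqrt M\ge\epsilon$. Assumption 3 holds, for example, for the logistic loss with bounded features, on any ball $\mathcal W$ whose closure avoids the origin.

Uniqueness of the attack is a hypothesis in [1]. Here it holds almost surely, with a quantitative margin.

**Lemma 1 (Isolated attacks).** Let Assumptions 1–3 hold, $w\in\mathcal W$ and $0<\tau\le1$. With probability at least $1-\tau D$, there is an inner maximizer $\boldsymbol\delta^\star$ such that, for all $\|\delta\|_p\le\epsilon$,

$$Q(w;\boldsymbol x+\boldsymbol\delta^\star,\boldsymbol y)-Q(w;\boldsymbol x+\delta,\boldsymbol y)\ge\frac{2g\tau\epsilon}{p}\Big(\frac{\|\delta-\boldsymbol\delta^\star\|_p}{2\epsilon}\Big)^p. \tag{5}$$

$\square$

Letting $\tau\to0$ gives almost sure uniqueness. By Danskin's theorem and dominated convergence, $J$ is therefore differentiable on $\mathcal W$, with

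$$\nabla J(w)=\mathbb E\,\nabla_wQ(w;\boldsymbol x+\boldsymbol\delta^\star,\boldsymbol y). \tag{6}$$

We study the modulus of continuity

$$\omega(t)\triangleq\sup\{\|\nabla J(w)-\nabla J(w')\|:\ w,w'\in\mathcal W,\ \|w-w'\|\le t\}.$$

Our main result limits every possible improvement of (1).

**Theorem 1 (Lower bound).** There are constants $c_p,C_p>0$, depending only on $p$, such that the following hold whenever $L\epsilon\ge C_pg$ and $t>0$.

(a) Take $\boldsymbol y=0$ and any feature distribution with finite mean that satisfies Assumption 2. There is a loss that is $(L/3)$-strongly convex in $w$, satisfies Assumptions 1 and 3 with $\mathcal W=\mathbb R^M$, and has

$$\omega(t)\ge c_p\left(Lt+L\epsilon\min\Big\{1,\Big(\frac{LMt}{g}\Big)^{\frac1{p-1}}\Big\}\right). \tag{7}$$

(b) Let $p=2$. For every $V>0$, there are a Gaussian feature distribution satisfying Assumption 2 and a loss as in (a) for which (7) holds with $D$ in place of $M$. $\square$

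The loss, which may depend on $t$, consists of a linear slope and many disjoint smooth bumps. Each bump rises or falls as $w$ moves. In dimension $M$, the distances from a sample to its two nearest bumps typically differ by a fraction of order $1/M$. A very small change of $w$ therefore redirects the attack on a constant fraction of all samples.

The next result shows that no loss behaves worse. It requires no convexity in $w$ and no concavity in $x$.

**Theorem 2 (Upper bound).** Under Assumptions 1–3,

$$\omega(t)\le Lt+2L\epsilon\min\Big\{1,\ \kappa_p\Big(\frac{LDt}{g}\Big)^{\frac1{p-1}}\Big\}, \tag{8}$$

where $\kappa_2=1$ and $\kappa_p=2(p-1)/(p-2)$ for $p>2$. In particular, for $p=2$ the gradient of $J$ is Lipschitz on $\mathcal W$ with constant

$$\Lambda\triangleq L+\frac{2L^2\epsilon D}{g}. \tag{9}$$

$\square$

Together, the two theorems establish (2). For $p>2$ and $L\epsilon\ge C_pg$, they show that $1/(p-1)$ is the best Hölder exponent that holds uniformly over the class. If also $\epsilon V\le M$, they match up to constants depending only on $p$.

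The constant (9) governs the recursion (4) even on the best-connected graph. Let $\widetilde{\boldsymbol w}_{k,n}=w^\star-\boldsymbol w_{k,n}$.

**Theorem 3 (Step-size threshold for cooperation).** Let $p=2$ and $a_{\ell k}=1/K$, and start (4) from deterministic iterates.

(a) Let Assumptions 1–3 hold with $\mathcal W=\mathbb R^M$, and let the loss be $\nu$-strongly convex in $w$. Suppose that the gradient noise at $w$ has variance at most $\beta^2\|w^\star-w\|^2+\sigma^2$, as in [1, Lemma 2]. If $\mu\le1/\Lambda$ and $K\ge2\mu\beta^2/\nu$, then

$$\limsup_{n\to\infty}\mathbb E\|\widetilde{\boldsymbol w}_{k,n}\|^2\le\frac{2\mu\sigma^2}{\nu K}. \tag{10}$$

(b) There is a universal constant $C$ with the following property. Let $L\epsilon\ge Cg$, and take any feature distribution as in Theorem 1(a). There are a loss and an independent label, satisfying Assumptions 1–3 with $\mathcal W=\mathbb R^M$ and having $\nu=L/3$, $\beta=0$ and $\sigma\le L\epsilon$, such that

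$$\liminf_{K\to\infty}\ \limsup_{n\to\infty}\mathbb E\|\widetilde{\boldsymbol w}_{k,n}\|^2>0\qquad\text{whenever}\qquad\frac{Cg}{L^2\epsilon M}\le\mu\le\frac1L. \tag{11}$$

$\square$

When $\epsilon V\le M$ and $L\epsilon\ge Cg$, both thresholds have order $g/(L^2\epsilon M)$. Below this order, the $O(\mu)$ bound of [1] improves to $O(\mu/K)$. Above it, and up to $1/L$, there can be an error floor that persists as the network grows. We do not estimate the height of that floor.

## 4. Examples

We first examine the role of each hypothesis.

**The input gradient.** For the logistic loss of [1] and bounded features, $J$ equals an affine function plus $\frac\epsilon2\|w\|+O(\|w\|^2)$ near the origin, where Assumption 3 fails. No density removes this familiar kink [3].

**The density.** In the two-site construction of Appendix B, replace the Gaussian by a point mass at the origin. Inequality (17) then holds for every small $t$, so $J$ has a kink.

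**The norm.** Take $Q=gx_1+(g+Lw_1)x_2$, whose input gradient never vanishes. Up to an affine function, $J$ equals $\epsilon|g+Lw_1|$ under $\ell_\infty$ attacks, and $\epsilon\max\{g,|g+Lw_1|\}$ under $\ell_1$ attacks. For these two norms, regular features cannot remove the additive term.

**The radius.** Let $p=2$ and $L\epsilon\le g/2$. A maximizer satisfies $\delta=\epsilon\nabla_xQ/\|\nabla_xQ\|$, with the gradient evaluated at $x+\delta$. Normalization is $(1/g)$-Lipschitz on vectors of norm at least $g$. Hence maximizers for two models at distance $t$ obey $\|\delta-\delta'\|\le\frac12(t+\|\delta-\delta'\|)$, which gives $\omega(t)\le2Lt$. This is the small-ball regime of [13], and it shows that Theorem 1 needs a lower bound on $L\epsilon/g$.

Next we show that the order of smoothness in Theorem 2 cannot be raised.

**Proposition 1 (No Hessian at the robust model).** For $p=2$ and standard Gaussian features, there is a $C^\infty$ loss, strongly convex in $w$ and satisfying Assumptions 1 and 3, whose risk is not twice differentiable at $w^\star$.

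*Proof.* Let $h(z)=\epsilon-\sqrt{\epsilon^2-z^2}$. Choose a smooth compactly supported function $k$ with $k=h$ on $[-\epsilon/2,\epsilon/2]$ and $k\le h$ on $[-\epsilon,\epsilon]$. Choose a smooth $\chi$, supported in $(-\epsilon/2,\epsilon/2)$, with $0\le\chi\le1=\chi(0)$. Set

$$Q=\|w\|^2+x_1+k(x_2)+\chi(x_2)\sin w_1 .$$

Up to a constant, $J(w)=\|w\|^2+\mathbb EF(w_1;\boldsymbol x_2)$, where

$$F(u;x_2)=\max_{|z-x_2|\le\epsilon}\{k(z)-h(z-x_2)+\chi(z)\sin u\}.$$

At $u=0$, a maximizer satisfies $k'(z)=h'(z-x_2)$, since $h'$ is infinite at $\pm\epsilon$. If $x_2\ne0$, this forces $|z|\ge\epsilon/2$ and so $\chi(z)=0$. Hence $F(u;x_2)=F(0;x_2)$ for $-\pi\le u\le0$.

For $0\le u\le\pi$ we always have $F(u;x_2)\ge F(0;x_2)$. If $|x_2|\le\epsilon$, choosing $z=0$ gives $F(u;x_2)\ge\sin u-|x_2|$, while $F(0;x_2)\le\|k'\|_\infty|x_2|$. Integrating, we find that $\mathbb E[F(u;\boldsymbol x_2)-F(0;\boldsymbol x_2)]\ge cu^2$ for some $c>0$ and all small $u>0$.

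It follows that $w^\star=0$. Moreover, $J(ue_1)-J(0)$ equals $u^2$ just to the left of zero and is at least $(1+c)u^2$ just to the right. $\square$

## 5. Conclusion

With regular features and a nonvanishing input gradient, the affine Lipschitz bound for $\ell_2$ adversarial training improves to a Lipschitz bound, although a Hessian need not exist at the robust model. When $L\epsilon/g$ exceeds a constant, the optimal Lipschitz constant has order $L^2\epsilon(M+\epsilon V)/g$. For $\epsilon V\le M$, its reciprocal gives the step-size threshold for the $K$-fold gain on a fully connected network. Our lower bounds use constructed losses, and we do not claim that standard architectures attain them.

## Appendix A. Proof of Lemma 1

Condition on $\boldsymbol y=y$. Write $P(z)=Q(w;z,y)$, $\rho=\rho_y$ and $\epsilon'=(1+\tau)\epsilon$. Call $x$ *good* if there is a $\delta^\star$ with $\|\delta^\star\|_p\le\epsilon$ such that $x+\delta^\star$ maximizes $P$ over $B(x-\tau\delta^\star,\epsilon')$. This ball contains $B(x,\epsilon)$.

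**Most points are good.** Rank the points of the grid $2^{-j}\mathbb Z^M$ by their value of $P$, breaking ties by a fixed enumeration. For large $j$ and each $o\in\mathbb R^M$, let $T(o)$ be the top-ranked grid point in $B(o,\epsilon')$. For $0<a\le1$, put

$$\Phi_a(o)=T(o)+a\,(o-T(o)).$$

The ball $B(\Phi_a(o),a\epsilon')$ lies inside $B(o,\epsilon')$ and contains $T(o)$, so its top-ranked point is also $T(o)$. Thus $\Phi_a(o)$ determines $T(o)$, and $\Phi_a$ is injective. On each of the countably many Borel sets where $T$ is constant, $\Phi_a$ is a homothety of ratio $a$. Consequently, for measurable $f\ge0$,

$$\int_{\Phi_a(\mathbb R^M)}f=a^M\int f\circ\Phi_a. \tag{12}$$

With $a_0=1/(1+\tau)$, we have

$$\rho(\Phi_{a_0}(o))\ge\rho(o)-\epsilon'\int_{a_0}^1\|\nabla\rho(\Phi_a(o))\|_q\,da.$$

Integrate over $o$, and apply (12) to both $\rho$ and $\|\nabla\rho\|_q$. The set $\mathcal G_j=\Phi_{a_0}(\mathbb R^M)$ then satisfies

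$$\mathbb P(\boldsymbol x\in\mathcal G_j)\ge a_0^M-\epsilon'V\int_{a_0}^1(a_0/a)^M\,da\ge1-\tau M-\tau\epsilon V.$$

Hence, with probability at least $1-\tau D$, the sample lies in infinitely many $\mathcal G_j$.

For such an $x$, write $x=z_j+a_0(o_j-z_j)$, where $z_j$ is top-ranked in $B(o_j,\epsilon')$. Pass to a subsequence with $(o_j,z_j)\to(o,z)$. Every interior point of $B(o,\epsilon')$ is a limit of grid points in $B(o_j,\epsilon')$, so $z$ maximizes $P$ over $B(o,\epsilon')$. The vector $\delta^\star=z-x$ has norm at most $\epsilon$, and $o=x-\tau\delta^\star$. Thus $x$ is good.

**Good points satisfy (5).** Let $\|\delta\|_p\le\epsilon$ and $\zeta=\|\delta-\delta^\star\|_p/(2\epsilon)$. Clarkson's inequality gives

$$\|\delta+\delta^\star\|_p\le2\epsilon(1-\zeta^p)^{1/p}\le2\epsilon(1-\zeta^p/p).$$

Therefore, with $\theta=2\tau\epsilon\zeta^p/p$,

$$\|\delta+\tau\delta^\star\|_p\le(1-\tau)\epsilon+\tau\|\delta+\delta^\star\|_p\le\epsilon'-\theta.$$

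So $B(x+\delta,\theta)\subset B(x-\tau\delta^\star,\epsilon')\subset B(x,3\epsilon)$.

We may take $x$ in the support of $\rho$. For $0<g'<g$, Assumption 3 prevents $P(z)-g'\|z-x-\delta\|_p$ from having an interior maximizer over $B(x+\delta,\theta)$. Some boundary point $z$ therefore satisfies $P(z)\ge P(x+\delta)+g'\theta$. Since $P(x+\delta^\star)\ge P(z)$, letting $g'\uparrow g$ proves (5). $\square$

## Appendix B. Proof of Theorem 1

**The loss.** Put $\eta=1/(8(p+1))$ and $C_p=2304/\eta$. We have not optimized the constants. Given $0<R\le\epsilon/2$, let

$$r=R/24,\qquad H=\eta Lr^2,\qquad b(\theta)=(1-\theta^2/r^2)_+^2 .$$

For $1\le d\le M-1$, write $\bar x=(x_2,\dots,x_{d+1})$. Let $\mathcal S\subset\mathbb R^d$ be a set of *sites* at pairwise $\ell_p$ distances greater than $2r$, carrying signs $\xi_s=\pm1$. Define

$$Q(w;x,y)=\frac L4\|w\|^2+gx_1+H\sum_{s\in\mathcal S}b(\|\bar x-s\|_p)\Big(1+\xi_s\sin\frac{w_1+y}{r}\Big). \tag{13}$$

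At most one term of the sum is nonzero at any point.

For $p\ge2$, the gradient of $\|v\|_p^2$ has $\ell_q$ norm $2\|v\|_p$ and is $2(p-1)$-Lipschitz from $\ell_p$ to $\ell_q$ (see [14]). So the gradient of $b(\|v\|_p)$ has norm at most $2/r$ and is $(4p+4)/r^2$-Lipschitz. It vanishes on the boundary of the bump, so these bounds extend across disjoint bumps.

It follows that $\nabla_xQ$ is Lipschitz in $x$ with constant $2H(4p+4)/r^2=L$. The mixed Lipschitz constants, and the constant in $y$, are at most $2\eta L$. The Hessian in $w$ has eigenvalues in $[L/2-\eta L,\,L/2+\eta L]\subset[L/3,L]$. Finally, $\partial Q/\partial x_1=g$. Thus (13) has all the required properties.

Let $h(\theta)=\epsilon-(\epsilon^p-\theta^p)^{1/p}$. Maximizing first over the other coordinates of $\delta$, we see that the robust loss equals $\frac L4\|w\|^2+g(x_1+\epsilon)+F(w_1+y;x)$, where

$$F(u;x)=\max_{\|\bar\delta\|_p\le\epsilon}\Big\{H\sum_sb(\|\bar x+\bar\delta-s\|_p)\Big(1+\xi_s\sin\frac ur\Big)-g\,h(\|\bar\delta\|_p)\Big\}.$$

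In the variable $u$, the function $F$ is $\eta Lr$-Lipschitz and $F+Lu^2/4$ is convex. The function $h$ is increasing, and on $[0,\epsilon/2]$ it satisfies

$$h(\theta)\le\theta^2/\epsilon,\qquad h'(\theta)\le2(\theta/\epsilon)^{p-1}. \tag{14}$$

Put $\Psi(u)=\mathbb EF(u;\boldsymbol x)$ and $G_0(u)=Lu/2+\Psi'(u)$. When $\boldsymbol y=0$, the first coordinate of $\nabla J(w)$ is $G_0(w_1)$.

**Near ties force a change of gradient.** Let $0<t\le r$. Call $x$ *tied* if $\bar x$ has a nearest site $s_1$, at distance $r_1$, and there is a site $s_2$ of the opposite sign, at distance $r_2\le R$, such that

$$2g(R/\epsilon)^{p-1}(r_2-r_1)\le\eta Lrt/4. \tag{15}$$

We claim that

$$G_0(t)-G_0(-t)\ge\tfrac12\eta Lr\;\mathbb P(\boldsymbol x\text{ is tied}). \tag{16}$$

Let $x$ be tied. A move of length $\theta\le r_1$ leaves every site at distance at least $r_1-\theta$, with equality when the move is toward $s_1$. Moves longer than $r_1$ gain nothing. Hence

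$$F(0;x)=\max_{0\le\theta\le r_1}\{Hb(r_1-\theta)-gh(\theta)\}.$$

Let $\theta_*$ attain this maximum, and set $b_*=b(r_1-\theta_*)$. Comparing with $\theta=r_1$, and using (14) and $L\epsilon\ge C_pg$, we get $Hb_*\ge H-gR^2/\epsilon\ge H/2$.

For $u=\xi_{s_1}t$, move a distance $\theta_*$ toward $s_1$. For $u=\xi_{s_2}t=-\xi_{s_1}t$, move a distance $\theta_*+r_2-r_1\le R$ toward $s_2$. Both moves reach the level $b_*$. By (14), (15) and $\sin(t/r)\ge3t/(4r)$,

$$F(t;x)+F(-t;x)-2F(0;x)\ge2Hb_*\sin\frac tr-\frac{\eta Lrt}4\ge\frac{\eta Lrt}2. \tag{17}$$

The convex function $F+Lu^2/4$ has a nonnegative second difference for every $x$, and this difference is at least $\eta Lrt/2$ for tied $x$. By convexity, its expectation is at most $t\,(G_0(t)-G_0(-t))$. This proves (16).

**Part (a).** Take $d=M-1$ and

$$R=\epsilon\min\Big\{\frac12,\Big(\frac{\eta Ltd}{96g}\Big)^{\frac1{p-1}}\Big\}. \tag{18}$$

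Strong convexity gives $\omega(t)\ge Lt/3$ for any choice of sites. It therefore suffices to achieve $\omega(t)\ge\eta Lr/240$. This is automatic if $t>r$, so let $t\le r$.

Draw a homogeneous Poisson process in $\mathbb R^d$ with an average of one point per $\ell_p$ ball of radius $R/2$. Give its points independent uniform signs. Obtain $\mathcal S$ by deleting every point that has another point within distance $2r$.

Fix $x$. The ball of radius $R/2$ around $\bar x$ has mean count one, and so does the surrounding shell of outer radius $2^{1/d}R/2$. With probability $e^{-2}/4$, the ball is empty and the shell holds exactly two points, of opposite signs.

Given this event, the two points are independent and uniform in the shell, and the process outside is still Poisson. A ball of radius $2r$ has mean count $6^{-d}\le1/6$. So the two points are within $2r$ of each other with probability at most $1/6$, and each is within $2r$ of an outside point with probability at most $1/6$. Both therefore survive with probability at least $1/2$.

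In that case $r_2\le R$ and $r_2-r_1\le(2^{1/d}-1)R/2\le12r/d$, so (18) implies (15). Every fixed $x$ is thus tied with probability at least $e^{-2}/8>1/60$. By Fubini's theorem, some realization of the signed sites has $\mathbb P(\boldsymbol x\text{ is tied})\ge1/60$. For this realization, (16) gives

$$G_0(t)-G_0(-t)\ge\eta Lr/120. \tag{19}$$

The left side is at most $2\omega(t)$, which proves (a).

**Part (b).** If $\epsilon V\le M$, apply (a) to a sufficiently wide Gaussian. Suppose then that $\epsilon V>M$. Take $d=1$, $R=\epsilon/2$, and two sites $\pm R/2$ of opposite signs. As before, we may assume $t\le r$.

Let $\boldsymbol x_2\sim\mathcal N(0,V^{-2})$, whose density has total variation $\sqrt{2/\pi}\,V<V$. Let the other coordinates be independent Gaussians, wide enough for Assumption 2 to hold. A sample is tied whenever

$$|x_2|\le\min\{\epsilon/4,\ \eta Lrt/(8g)\}.$$

Since $\epsilon V>2$, this event has probability at least $c\min\{1,L\epsilon Vt/g\}$ for a universal $c>0$. Now apply (16), together with $D\le2\epsilon V$ and $\omega(t)\ge Lt/3$. $\square$

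## Appendix C. Proof of Theorem 2

Let $w,w'\in\mathcal W$ with $\|w-w'\|\le t$. Denote their maximizers by $\boldsymbol\delta^\star$ and $\boldsymbol\delta'$, and put $\boldsymbol\zeta=\|\boldsymbol\delta^\star-\boldsymbol\delta'\|_p/(2\epsilon)\le1$. By (6),

$$\|\nabla J(w)-\nabla J(w')\|\le Lt+2L\epsilon\,\mathbb E\boldsymbol\zeta. \tag{20}$$

This accounts for the first entry of the minimum in (8).

**The case $p>2$.** The function $Q(w;\cdot,y)-Q(w';\cdot,y)$ is $Lt$-Lipschitz, and $\boldsymbol\delta'$ is optimal for $w'$. So the left side of (5), at $\delta=\boldsymbol\delta'$, is at most $2\epsilon Lt\boldsymbol\zeta$. Lemma 1 then gives $\boldsymbol\zeta^{p-1}\le pLt/(g\tau)$ with probability at least $1-\tau D$. This statement is trivially true for $\tau>1$ as well.

With $\theta=pLDt/g$, it follows that

$$\mathbb E\boldsymbol\zeta\le\int_0^\infty\min\{1,\theta z^{1-p}\}\,dz=\frac{p-1}{p-2}\,\theta^{\frac1{p-1}}.$$

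Since $p^{1/(p-1)}\le2$, inequality (20) yields (8).

**The case $p=2$.** The preceding argument would lose a logarithm, so we proceed differently. It suffices to show that $J+\frac L2\|w\|^2$ and $\frac\Lambda2\|w\|^2-J$ are convex on $\mathcal W$. These properties pass to pointwise limits. Mollifying $Q$ in $(w,x)$ with a narrow symmetric kernel preserves Assumption 1, and changes $Q$ and $\nabla_xQ$ by uniformly small amounts. We may therefore assume that $Q$ is $C^\infty$ in $(w,x)$.

Let $B=B(0,\epsilon)$. For $\lambda>ML/g^2$, define

$$Z=\int_Be^{\lambda Q(w;x+\delta,y)}d\delta,\qquad Z_\partial=\int_{\partial B}e^{\lambda Q(w;x+\delta,y)}dS,\qquad J_\lambda(w)=\frac1\lambda\,\mathbb E\log\frac Z{\operatorname{vol}B}.$$

Dominated convergence gives $J_\lambda\to J$ as $\lambda\to\infty$. Let $\langle\cdot\rangle$ denote averaging over $B$ with density $e^{\lambda Q}/Z$, and put $m=\langle\delta\rangle$. Then

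$$\nabla^2J_\lambda=\mathbb E\big[\langle\nabla_w^2Q\rangle+\lambda\operatorname{Cov}(\nabla_wQ)\big],$$

where the covariance is taken under $\langle\cdot\rangle$. By Assumption 1, this covariance has norm at most

$$L^2\langle\|\delta-m\|^2\rangle\le L^2(\epsilon^2-\|m\|^2)\le2L^2\epsilon(\epsilon-\|m\|).$$

Therefore

$$-L\,I\preceq\nabla^2J_\lambda\preceq\big(L+2L^2\epsilon\lambda\,\mathbb E[\epsilon-\|m\|]\big)I. \tag{21}$$

We bound the last expectation through $\operatorname{div}_xm=\lambda\langle(\delta-m)^{\sf T}\nabla_xQ\rangle$. The divergence theorem in the variable $\delta$, applied to the field $(\delta-m)e^{\lambda Q}$, gives

$$M+\operatorname{div}_xm=\frac1Z\int_{\partial B}(\delta-m)^{\sf T}\frac\delta\epsilon\,e^{\lambda Q}dS\ge(\epsilon-\|m\|)\frac{Z_\partial}Z. \tag{22}$$

For $x$ in the support of $\rho_y$, the unit field $v=\nabla_xQ/\|\nabla_xQ\|$ satisfies $|\operatorname{div}v|\le ML/g$ on $x+B$. A second use of the divergence theorem gives

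$$Z_\partial\ge\int_B\operatorname{div}(v\,e^{\lambda Q})\,d\delta\ge(\lambda g-ML/g)\,Z. \tag{23}$$

Finally, $\|m\|\le\epsilon$, and $\operatorname{div}_xm$ is bounded by Assumption 1. Integrating by parts in $x$,

$$\int\rho_y\operatorname{div}_xm\,dx=-\int m^{\sf T}\nabla\rho_y\,dx\le\epsilon V. \tag{24}$$

Relations (22)–(24) yield $\mathbb E[\epsilon-\|m\|]\le D/(\lambda g-ML/g)$. Substitute this into (21) and let $\lambda\to\infty$. $\square$

## Appendix D. Proof of Theorem 3

After one iteration, all agents hold the same iterate. Recursion (4) then becomes a stochastic gradient recursion with batch size $K$.

**Part (a).** By Theorem 2, the map $w\mapsto w-\mu\nabla J(w)$ is a $(1-\mu\nu)$-contraction for $\mu\le1/\Lambda$. Hence

$$\mathbb E\|\widetilde{\boldsymbol w}_{k,n}\|^2\le\Big(1-\mu\nu+\frac{\mu^2\beta^2}K\Big)\mathbb E\|\widetilde{\boldsymbol w}_{k,n-1}\|^2+\frac{\mu^2\sigma^2}K.$$

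The factor in parentheses is at most $1-\mu\nu/2$, which gives (10).

**Part (b): the risk.** Use the sites from Theorem 1(a) with $t=48g/(\eta Ld)$. Then $R=\epsilon/2$, $r=\epsilon/48$ and $t\le r$, so (19) holds.

Let $\boldsymbol y$ be the sum of a uniform variable on $[-2t,2t]$ and an independent uniform variable on $\{0,\pi r\}$. Since $F(u+\pi r;x)=F(-u;x)$, the risk of (13) is, up to a constant,

$$J(w)=\frac L4\|w\|^2+\frac1{8t}\int_{-2t}^{2t}\big[\Psi(w_1+z)+\Psi(-w_1-z)\big]dz.$$

This function is even, so $w^\star=0$. The gradient noise lies in the first coordinate and is bounded by $2\eta Lr\le L\epsilon$.

The first coordinate of $\nabla J$ is an odd increasing function $G(w_1)$, with $G(u)\le Lu/2+\eta Lr$. For $|u|\le t$, monotonicity of $G_0$ and (19) give

$$G'(u)=\frac1{8t}\sum_\pm\big[G_0(\pm u+2t)-G_0(\pm u-2t)\big]\ge\frac{\eta Lr}{480\,t}. \tag{25}$$

The right side is at least a universal multiple of $L^2\epsilon M/g$. Choose $C$ so that $\mu G'\ge3$ on $[-t,t]$ for all $\mu$ in the range (11), and fix such a $\mu$.

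With $\varphi(u)=\mu G(u)-u$, the first coordinate of the iterate obeys

$$\boldsymbol u_n=-\varphi(\boldsymbol u_{n-1})-\mu\bar{\boldsymbol s}_n.$$

Given the past, $\bar{\boldsymbol s}_n$ is the mean of $K$ independent, centered, bounded variables, each of variance $v(\boldsymbol u_{n-1})$. Here $v(u)=\operatorname{Var}\partial_uF(u+\boldsymbol y;\boldsymbol x)$.

The function $v$ is continuous, because the law of $u+\boldsymbol y$ is continuous in total variation. Moreover, $v(0)>0$. Otherwise $\Psi'$ would be constant on $[-2t,2t]$, and then $\mu G'(0)=\mu L/2<3$.

**A trapping region.** We have $\varphi(u)\ge2u$ on $[0,t]$, and $\varphi(u)<0$ for large $u$ because $\mu\le1/L$. Let $u_*>t$ be the first positive zero of $\varphi$. On $(0,u_*]$,

$$0\le\varphi(u)\le\mu G(u_*)-u=u_*-u.$$

Since also $\varphi(0)=0$, we can choose $\gamma\in(t,u_*)$ with $\gamma>\max_{[0,u_*]}\varphi$. Next choose $\alpha\in(0,t)$ with $\alpha<\min_{[t,\gamma]}\varphi$, small enough that $v\ge v_0>0$ on $[-\alpha,\alpha]$. Then

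$$\varphi([0,\gamma])\subset[0,\gamma),\qquad\varphi([\alpha,\gamma])\subset(\alpha,\gamma).$$

None of these quantities depends on $K$.

By compactness and Hoeffding's inequality, there is a $c>0$ such that each of two transitions has probability at most $e_K=2e^{-cK}$. The first is a step from $|u|\le\gamma$ to $|u|>\gamma$. The second is a step out of the region $\alpha\le|u|\le\gamma$.

Define

$$W(u)=\begin{cases}u^2,&|u|<\alpha,\\ \gamma^2,&\alpha\le|u|\le\gamma,\\ 0,&|u|>\gamma,\end{cases}\qquad U=\gamma+2\mu\eta Lr.$$

We claim that

$$\mathbb E[W(\boldsymbol u_n)\mid\boldsymbol u_{n-1}=u]\ge W(u)+\frac{\mu^2v_0}K\mathbb 1\{|u|<\alpha\}-U^2e_K. \tag{26}$$

If $|u|<\alpha$, then $|\boldsymbol u_n|\le U$, and its conditional second moment is at least $u^2+\mu^2v_0/K$. Also $W(\boldsymbol u_n)\ge\boldsymbol u_n^2$ unless $|\boldsymbol u_n|>\gamma$, so (26) follows. If $\alpha\le|u|\le\gamma$, the left side of (26) is at least $\gamma^2(1-e_K)$. If $|u|>\gamma$, the claim is trivial.

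Summing (26) over time and using the boundedness of $W$, we obtain

$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb P(|\boldsymbol u_n|<\alpha)\le\frac{U^2Ke_K}{\mu^2v_0}.$$

The right side tends to zero as $K\to\infty$. Hence the double limit in (11) is at least $\alpha^2$. $\square$

## References

[1] Y. Cao, E. Rizk, S. Vlaski, and A. H. Sayed, "Multi-agent adversarial training using diffusion learning," *Proc. ICASSP*, 2023. arXiv:2303.01936.

[2] Y. Cao, E. Rizk, S. Vlaski, and A. H. Sayed, "Decentralized adversarial training over graphs," arXiv:2303.13326.

[3] C. Liu, M. Salzmann, T. Lin, R. Tomioka, and S. Süsstrunk, "On the loss landscape of adversarial training: Identifying challenges and how to overcome them," *Proc. NeurIPS*, 2020.

[4] J. Xiao, Y. Fan, R. Sun, J. Wang, and Z.-Q. Luo, "Stability analysis and generalization bounds of adversarial training," *Proc. NeurIPS*, 2022.

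[5] A. Sinha, H. Namkoong, R. Volpi, and J. Duchi, "Certifying some distributional robustness with principled adversarial training," arXiv:1710.10571.

[6] Y. Wang, X. Ma, J. Bailey, J. Yi, B. Zhou, and Q. Gu, "On the convergence and robustness of adversarial training," *Proc. ICML*, 2019.

[7] S. Kanai, M. Yamada, H. Takahashi, Y. Yamanaka, and Y. Ida, "Smoothness analysis of adversarial training," arXiv:2103.01400.

[8] Y. Xing, Q. Song, and G. Cheng, "On the algorithmic stability of adversarial training," *Proc. NeurIPS*, 2021.

[9] A. S. Suggala and P. Netrapalli, "Online non-convex learning: Following the perturbed leader is optimal," *Proc. ALT*, 2020.

[10] G. Carlier, A. Delalande, and Q. Mérigot, "Quantitative stability of the pushforward operation by an optimal transport map," arXiv:2401.01088.

[11] R. J. McCann, "A convexity principle for interacting gases," *Advances in Mathematics*, vol. 128, 1997.

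[12] B. Matérn, *Spatial Variation*, 2nd ed., Springer, 1986.

[13] B. T. Polyak, "Convexity of nonlinear image of a small ball with applications to optimization," *Set-Valued Analysis*, vol. 9, 2001.

[14] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Inventiones Mathematicae*, vol. 115, 1994.
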